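\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\poly}{\mathrm{poly}}

\title{Balanced Diffusion: Generating Synthetic Data with Exact Higher-Order Correlations from Nearly the Fewest Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Synthetic data is expected to reproduce the interactions among several variables at once. Generators built on a correlation matrix do not control such interactions, and ordinary sampling reproduces them only approximately. We ask how many rows a table with $n$ features needs in order to match \emph{exactly} all mixed moments up to a fixed order $k$. The general bound, Tchakaloff's theorem of 1957, is $O(n^k)$ weighted rows. We prove that $n^{k-1}(\log n)^{O(1)}$ unweighted rows suffice for every log-concave distribution, and with high probability for a dataset sampled from one. All rows lie inside the support. The bound is optimal up to the logarithmic factor, and it fails for general distributions. In particular, every convex body has an equal-weight interior cubature formula of this size. Given a sampler for Gaussian tilts of the distribution, the table is generated in polynomial time. The method couples three batches of a diffusion sampler so that each is nearly an independent sample while their moment errors cancel.
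\end{abstract}

\maketitle

\section{Introduction}
A synthetic table can stand in for real data only in analyses whose inputs it preserves. Covariances suffice for linear regression. Regression with interaction terms, portfolio selection with skewness and kurtosis, and tensor methods all depend on mixed moments of three or more features.

D'Hondt, Punter and Papapetrou~\cite{gcm} set the goal of a generator that preserves higher-order correlations exactly. Their Generative Correlation Manifolds (GCM) method multiplies Gaussian noise by a Cholesky factor. This preserves, in the limit of many rows, the statistics that are functions of the correlation matrix. They leave nonlinear relationships as an open direction.

We address that direction for all polynomial statistics of degree at most $k$, with exact equality in a finite table. There are $\Theta(n^k)$ equations and each row supplies $n$ unknowns, so one may hope that about $n^{k-1}$ rows are enough. Kuperberg~\cite{kuperberg} calls this the cardinality of exact determination. Counting unknowns does not prove that a real solution exists, and for some distributions none does.

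We show that the count gives the right exponent for the whole class of log-concave distributions. The class contains the Gaussian, exponential and logistic laws and the uniform law on any convex body, and it is closed under products and linear maps. No symmetry or independence among the features is assumed. The proof is a generation method, which we call \textbf{Balanced Diffusion}.

\section{Related Work}
Exact moment matching has been studied both in simulation and in numerical integration.

\paragraph{Moment-Matching Generators.}
H{\o}yland, Kaut and Wallace~\cite{hkw} give a heuristic for matching correlations and four marginal moments. Random orthogonal matrix simulation~\cite{rom} matches means and covariances exactly and targets scalar summaries of skewness and kurtosis. These methods, like GCM, do not control all mixed moments.

\paragraph{Cubature and Designs.}
Tchakaloff's theorem~\cite{tchakaloff} gives $O(n^k)$ rows with positive weights. Equal weights are possible on connected supports~\cite{sz}. Kane's general bound for them~\cite{kane} is the number of equations times a factor depending on the measure. For spheres of fixed dimension, the optimal order in $k$ is known~\cite{brv}.

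For fixed $k$ and growing $n$, the improvements we know of use product structure or symmetry. Kuperberg~\cite{kuperberg} obtains $O(n^{k-1})$ rows or fewer for cubes, Gaussians and related product measures and, with weights, for spheres, balls and simplices. Further results for spheres and Gaussians appear in~\cite{dillon,ns,abpr}. In the other direction, di Dio and Kummer~\cite{ddk} give moment sequences that need very many atoms.

\paragraph{Localization and Couplings.}
Our sampler for a single row is Eldan's stochastic localization~\cite{eldan}, which is a diffusion sampler~\cite{montanari}. The analysis relies on isoperimetric results of Klartag and Lehec~\cite{klartag,kl}. Three earlier ideas lie behind the coupling. Sums of independent vectors can be compared with Gaussians through their quadratic variation~\cite{emz}. A balancing procedure can keep its state exactly Gaussian~\cite{lss}. Finally, a few dependent Gaussians can be made to have a prescribed sum, as in joint mixability~\cite{ww} and in work on Talagrand's convexity problem~\cite{song}.

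\paragraph{Our Contribution.}
To our knowledge, this is the first improvement of Tchakaloff's exponent that holds for all convex bodies or all log-concave measures. The new exponent is optimal for log-concave measures, the weights are equal, and the construction is algorithmic. There are two new ingredients. One is a coupling that cancels moment errors without changing the law of any batch. The other is a bound of order $n^{k-1}$, up to logarithms, on the influence of one row at any time in the diffusion.

\section{The Challenge of Exact Higher-Order Correlations}
Two notions of higher-order correlation need to be kept apart.

\noindent\textbf{Multipole Correlation.}
The multipole correlation of a set of features is one minus the smallest eigenvalue of their correlation matrix~\cite{agrawal}. It detects linear dependence only. If $A$ and $B$ are independent random signs and $C=AB$, the multipole correlation of $(A,B,C)$ is zero, although any two of the variables determine the third.

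\noindent\textbf{Mixed Moments.}
The same dependence is visible in $\E[ABC]=1$. Let $\Phi:\R^n\to\R^d$ list all monomials of degrees $1,\dots,k$, so that
\[
d=\binom{n+k}{k}-1 .
\]
A table with rows $x_1,\dots,x_N$, repetitions allowed, \emph{matches} a vector $m\in\R^d$ if
\begin{equation}\label{eq:match}
\frac1N\sum_{i=1}^N\Phi(x_i)=m .
\end{equation}
For $k\ge2$ this fixes every Pearson correlation, every multipole correlation, and every joint cumulant of order at most $k$.

We work with $N$ far below $d$. Reweighting a given sample then offers too few unknowns, so the rows themselves must be chosen to solve a large system of polynomial equations.

\section{Methodology: Balanced Diffusion}

\paragraph{Problem Formulation.}
Fix $k\ge2$. Let $\mu$ be a log-concave distribution on $\R^n$, meaning that it has a density $e^{-\varphi}$ with $\varphi:\R^n\to(-\infty,\infty]$ convex. We consider two targets:
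\begin{itemize}[leftmargin=*,itemsep=0pt]
\item the \emph{population target} $m=\E_\mu\Phi$;
\item the \emph{sample target} $m=\frac1M\sum_j\Phi(Y_j)$, where the source dataset $D=(Y_1,\dots,Y_M)$ consists of independent draws from $\mu$.
\end{itemize}

\paragraph{Objective.}
We want a table $S$ with few rows that matches $m$, lies in the support of $\mu$, and otherwise resembles a sample from $\mu$.

\paragraph{Intuition.}
A diffusion sampler builds each row from many small Gaussian steps. At each step, the moment error of a batch of rows changes by an approximately Gaussian vector. Three Gaussian vectors with comparable covariances can be coupled to sum to zero. So three batches can cancel one another's errors while each receives ordinary noise.

The three covariances are comparable if no single row dominates them. A small step sees a polynomial through its derivatives, which have degree $k-1$. This is the source of the exponent $k-1$. At times when some direction receives almost no noise, comparability can fail. Each batch therefore carries a Gaussian \emph{reserve}, which lets it borrow variance from later steps and is almost empty at the end.

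\paragraph{Theoretical Foundation.}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every $k\ge2$ there is a constant $c=c(k)$ with the following property. Let $n\ge3$, let $\mu$ be log-concave on $\R^n$, and let
\[
N\ \ge\ N_0:=c\,n^{k-1}(\log n)^{c}.
\]
Then some table of $N$ rows in the interior of the support of $\mu$ matches the population target. If $M\ge N_0$, the same holds for the sample target with probability at least $1-1/n$ over $D$.
\end{theorem}

The proof analyzes the process described below and is given in Appendix~\ref{app}. The next theorem shows that the exponent cannot be lowered and that the hypothesis on $\mu$ cannot be dropped. It is a standard dimension count, and part (c) is essentially in~\cite{ddk}.

\begin{theorem}\label{thm:lower}
Allow the rows in \eqref{eq:match} to lie anywhere in $\R^n$ and to carry positive weights summing to one.
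\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item If $\mu$ has a density and $M\ge\binom{n+k-1}{k-1}$, then almost surely the sample target needs at least $d/(n+1)=\Omega(n^{k-1})$ rows.
\item The population target of some log-concave $\mu$ needs at least $d/(n+1)$ rows.
\item For $k\ge4$, the population target of some distribution on $\{-1,1\}^n$ needs at least $\binom nk$ rows.
\end{enumerate}
\end{theorem}
\begin{proof}
If $N(n+1)<d$, the vectors matched by $N$ weighted rows form a null set in $\R^d$.

For (a), choose $M$ points on which no nonzero polynomial of degree at most $k-1$ vanishes. No nonconstant polynomial of degree at most $k$ has zero gradient at all of them. So the polynomial map $D\mapsto m$ has a surjective differential there, and hence almost everywhere. Thus $m$ has a density.

For (b), consider densities proportional to $e^{-|x|^2+\langle z,\Phi(x)\rangle}$ on the unit ball. They are log-concave for small $z$. The derivative of $z\mapsto\E\Phi$ is the invertible matrix $\Cov\Phi$, so their targets fill an open set.

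For (c), matching the mean of $\sum_j(x_j^2-1)^2$ forces all rows into $\{-1,1\}^n$. The possible targets form a polytope of dimension at least $\binom nk$. Those matched by $N$ rows lie in finitely many sets of dimension less than $N$.
\end{proof}

\paragraph{Process.}
The method draws from the Gaussian tilts
\[
\mu_{\tau,\theta}(dx)\ \propto\ e^{\langle\theta,x\rangle-\tau|x|^2/2}\,\mu(dx).
\]
It uses a horizon $T$ and a step size $h$, where $T$ and $1/h$ are fixed powers of $n$.

A single row is produced by a \emph{forward path}. Start at $\theta_0=0$. For $\tau=0,h,\dots,T-h$, draw $h^{-3}$ points from $\mu_{\tau,\theta_\tau}$. Let $\hat a_\tau$ be their mean, and let $\hat J_\tau\in\R^{d\times n}$ be their sample covariance between $\Phi(x)$ and $x$. Set
\begin{equation}\label{eq:step}
\theta_{\tau+h}=\theta_\tau+h\hat a_\tau+\sqrt h\,g_\tau,
\qquad g_\tau\sim\mathcal N(0,I_n).
\end{equation}
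The row is a draw $X$ from $\mu_{T,\theta_T}$.

A \emph{reference path} starts instead from a row $X\sim\mu$. It sets $\theta_\tau=\tau X+\beta_\tau$ for an independent Brownian motion $\beta$, computes $\hat a_\tau$ and $\hat J_\tau$ in the same way, and defines $g_\tau$ by the equation in \eqref{eq:step}. Let $R(\tau)$ be the covariance matrix of $\Phi$ under $\mu_{\tau,\theta_\tau}$, averaged over a reference path.

The full method has six stages.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Normalize.} Use the mean of $\mu$ and the Cholesky factor of its covariance to make $\mu$ \emph{isotropic}, with mean $0$ and covariance $I_n$. Split the $N$ rows into three batches whose sizes $N_1,N_2,N_3$ differ by at most one.

\item \emph{Schedule.} From independent pilot runs, compute positive semidefinite estimates $\hat R(\tau)$ to accuracy $h^2$ at all grid times. For $b=1,2,3$ put
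\[
\Gamma^b_\tau=N_b\,\gamma(\tau)\hat R(\tau),\qquad
\gamma(\tau)=\frac14+\frac{\log(1+\tau)}{4\log(1+T)} .
\]
Draw reserves $V_0^b\sim\mathcal N(0,\Gamma_0^b)$ that sum to zero (Lemma~\ref{lem:three}).

\item \emph{Trace the source.} Build a reference path from each $Y_j$ and put
\[
U_\tau=\frac{N\sqrt h}{M}\sum_j\hat J_{j,\tau}\,g_{j,\tau},\qquad
A^0_\tau=\frac{N^2h}{M^2}\sum_j\hat J_{j,\tau}\hat J_{j,\tau}^\top .
\]
For the population target, or when $M$ exceeds a fixed power $M_{\max}$ of $n$, put $U_\tau=0$ and $A^0_\tau=0$ instead.

\item \emph{Balance.} Run all $N$ rows by \eqref{eq:step}, choosing the noise as follows. At time $\tau$, let $\mathbf J^b$ be the $d\times nN_b$ matrix whose blocks are the matrices $\sqrt h\,\hat J_{i,\tau}$ of batch $b$. Put
\[
B^b_\tau=\mathbf J^b(\mathbf J^b)^\top+\Gamma^b_{\tau+h}-\Gamma^b_\tau .
\]
Use Lemma~\ref{lem:three} to draw centered Gaussians that sum to zero and have covariances $B^1_\tau-A^0_\tau$, $B^2_\tau$, $B^3_\tau$. Add $U_\tau$ to the first, and call the results $Z^1,Z^2,Z^3$. Then draw the stacked noise $\mathbf g^b$ and the new reserve $V^b_{\tau+h}$ from $\mathcal N(0,I)\otimes\mathcal N(0,\Gamma^b_{\tau+h})$, conditioned on
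\begin{equation}\label{eq:balance}
\mathbf J^b\mathbf g^b+V^b_{\tau+h}=V^b_\tau+Z^b .
\end{equation}

\item \emph{Polish.} Starting from the resulting rows $X_1,\dots,X_N$, solve \eqref{eq:match} by Newton's iteration with a fixed Jacobian.

\item \emph{Restore.} Undo the affine map of stage 1.
\end{enumerate}
Call a step of stage 4 \emph{balanced} if its three covariances satisfy the hypothesis of Lemma~\ref{lem:three}. With high probability every step is balanced. At any other step, a batch with $B^b_\tau\succeq0$ draws $Z^b\sim\mathcal N(0,B^b_\tau)$ independently and uses \eqref{eq:balance}. A batch with $B^b_\tau\not\succeq0$ draws $\mathbf g^b$ and $V^b_{\tau+h}$ without conditioning.

\paragraph{Computational Complexity.}
We count operations on real numbers, Gaussian draws, and draws from tilts of $\mu$. The last are instances of log-concave sampling~\cite{lv}. Given $m$ and the mean and covariance of $\mu$, and for $N\le n^k$, stages 1--4 cost $n^{O_k(1)}$. Each Newton iteration also costs $n^{O_k(1)}$ and at least halves the remaining error. We have not optimized the exponents.

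\section{Use Cases and Applications}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Exact Data Distillation.} With high probability, a log-concave sample of any size can be replaced by $n^{k-1}(\log n)^{O(1)}$ rows without changing any average loss that is a polynomial of degree at most $k$ in the row. For example, all least-squares fits of degree at most $k/2$ are unchanged.
\item \textbf{Cubature on Convex Bodies.} Every convex body in $\R^n$ has an equal-weight interior formula of degree $k$ with $n^{k-1}(\log n)^{O(1)}$ nodes. For centrally symmetric bodies and odd $k$, adding reflections to a formula of degree $k-1$ lowers the exponent to $k-2$.
\item \textbf{Simulation.} Up to a negligible perturbation, the table is a union of three ordinary samples (Theorem~\ref{thm:alg}). It can therefore also be used for averages of nonpolynomial functions. Its error on a function $f$ equals its error on $f-P$ for every polynomial $P$ of degree at most $k$.
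\end{itemize}

\section{Questions for Further Work}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{The Logarithmic Gap.} We do not know whether $O(n^{k-1})$ rows always suffice. Special population targets, such as that of the cube~\cite{kuperberg}, need far fewer.
\item \textbf{Generation Without a Model.} The existence theorem needs only log-concavity, but the algorithm also needs to sample tilts of $\mu$. Can the table be found efficiently from $D$ alone?
\item \textbf{Other Distributions.} Does the bound hold for arbitrary bounded data after a small amount of Gaussian noise is added?
\item \textbf{Privacy.} Exact moments give no privacy guarantee. A private version would have to match perturbed moments using a privately learned model.
\end{itemize}

\section{Conclusion}
For log-concave data, all correlations up to order $k$ can be preserved exactly by a table that has, up to logarithmic factors, as many entries as there are moments. In general no smaller table can do so. The table is obtained from a standard diffusion sampler by coupling the noise across rows and applying a small final correction.

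\appendix
\section{Formal Proof: Exact Moment Matching by Balanced Diffusion}\label{app}

\subsection{Theorem}
We prove the following statement and deduce Theorem~\ref{thm:main} in the last step.

\begin{theorem}\label{thm:alg}
Fix $k\ge2$ and let $n\ge n_0(k)$. There is an integer $N_*\le n^{k-1}(\log n)^{O_k(1)}$, and there are powers $T$, $1/h$, $M_{\max}$ of $n$ with exponents depending only on $k$, such that the following holds. Let $\mu$ be isotropic and log-concave on $\R^n$, and let $N_*\le N\le n^k$. For the sample target, let $M\ge100N$. Then, with probabilities taken over the source as well:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
\item after stage 4, each batch is within total variation distance $1/n$ of an independent sample from $\mu$;
\item with probability at least $1-n^{-2}$, stage 5 moves each row by at most $1/n$ and converges to a table that matches $m$ and lies in the interior of the support.
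\end{enumerate}
\end{theorem}

\subsection{Definitions}
Throughout, $\mu$ is isotropic, and $\E$ and $\Var$ of a polynomial refer to $\mu$. The letter $P$ denotes a polynomial of degree at most $k$. Modulo constants, these form the space $\mathcal P=\{\langle z,\Phi\rangle:z\in\R^d\}$. We identify symmetric $d\times d$ matrices with quadratic forms on $\mathcal P$.

Positive constants $c,C$ depend only on $k$. The sign $\lesssim$ hides a factor $C(\log n)^C$. We write $\poly$ for a quantity at most $n^C$, with an exponent that does not depend on the choice of $T$, $h$ or $M_{\max}$. An event is \emph{overwhelmingly likely} if it fails with probability $n^{-\omega(1)}$, uniformly in $\mu$ and $\tau$.

For a reference path $\theta_\tau=\tau X+\beta_\tau$, the law of $X$ given the path up to time $\tau$ is $\mu_\tau:=\mu_{\tau,\theta_\tau}$. Write $\E_\tau$, $\Var_\tau$, $\Cov_\tau$ for its moments, and put
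\[
a_\tau=\E_\tau x,\qquad J_\tau=\Cov_\tau(\Phi,x),\qquad Q(\tau)=\E\,J_\tau J_\tau^\top .
\]
The standard equations of stochastic localization~\cite{kl} state that, for a Brownian motion $W$ and every polynomial $f$,
\begin{equation}\label{eq:sl}
d\theta_\tau=a_\tau\,d\tau+dW_\tau,\qquad
d\,\E_\tau f=\langle\Cov_\tau(f,x),dW_\tau\rangle .
\end{equation}
Hence $R(\tau)=\E\Cov_\tau\Phi$ satisfies $R'=-Q$.

The Poincar\'e constant $\pi(\nu)$ is the least number such that $\Var_\nu f\le\pi(\nu)\,\E_\nu|\nabla f|^2$ for all smooth $f$. We write $\pi=\pi(\mu)$. We use five published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=2pt]
\item A log-concave $\nu$ on $\R^n$ has $\pi(\nu)\le C\|\Cov\nu\|_{\rm op}\log n$~\cite{klartag}. Also $\pi(\mu_{\tau,\theta})\le1/\tau$~\cite{bl}.

\item For $0<\tau\le1/(C\log^2n)$, we have $\|\Cov_\tau x\|_{\rm op}\le2$ except with probability $e^{-1/(C\tau)}$~\cite{kl}.

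\item Under any log-concave law, a polynomial $f$ of degree at most $2k$ satisfies $\|f\|_q\le Cq^{2k}\|f\|_1$ for $q\ge1$, and $\|f\|_2\le C\operatorname{median}|f|$~\cite{cw}.

\item Let $f_1,\dots,f_4\ge0$ be continuous on $\R^n$ and let $\alpha,\alpha'>0$. Suppose that
\[
\textstyle(\int f_1)^\alpha(\int f_2)^{\alpha'}\le(\int f_3)^\al(\int f_4)^{\alpha'}
\]
holds for integration over every segment with every exponential weight. Then it holds for integration over every convex body~\cite{kls}.

\item Let $\Xi_1,\dots,\Xi_N\succeq0$ be i.i.d.\ $d\times d$ matrices with $\Xi_i\preceq\lambda G$ and $\E\Xi_i\preceq2G$, where $G\succ0$. Their average lies between $\E\Xi_1-G/100$ and $\E\Xi_1+G/100$, except with probability $2de^{-cN/\lambda}$~\cite{tropp}.
\end{enumerate}
In our uses of (F5), the bound $\Xi_i\preceq\lambda G$ is only overwhelmingly likely, while $N$, $\E\|\Xi_i\|^2$ and $\|G^{-1}\|$ are polynomially bounded. Setting $\Xi_i=0$ on the exceptional event changes its mean by $n^{-\omega(1)}G$. So the conclusion holds with $G/99$ and an additional failure probability $n^{-\omega(1)}$.

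Let $K=\sum_jq_j^2$, where $(q_j)$ is an $L^2(\mu)$-orthonormal basis of the polynomials of degree at most $k-1$. Cauchy--Schwarz, applied to each partial derivative, gives
\begin{equation}\label{eq:kernel}
|\nabla P(x)|^2\le K(x)\,\E|\nabla P|^2 .
\end{equation}
We have $\E K\le Cn^{k-1}$. By (F3) with $q=\log^2n$, together with the inequalities of Jensen and Markov, it is overwhelmingly likely that
\begin{equation}\label{eq:Ktail}
K(X)\lesssim n^{k-1}\qquad\text{and}\qquad \E_\tau K\lesssim n^{k-1}.
\end{equation}

\subsection{Lemmas}

\begin{lemma}[Three Gaussians]\label{lem:three}
Suppose each of the symmetric matrices $B_1,B_2,B_3$ is $\preceq$ the sum of the other two. Then there are $Z_b\sim\mathcal N(0,B_b)$ with $Z_1+Z_2+Z_3=0$.
\end{lemma}
\begin{proof}
Read indices modulo $3$. Take independent centered Gaussians $\xi_b$ with covariances $(B_b+B_{b+1}-B_{b+2})/2$, and put $Z_b=\xi_b-\xi_{b-1}$.
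\end{proof}

\begin{lemma}[Crude Bounds]\label{lem:crude}
We have $\E|\nabla P|^2\le Cn^2\Var P$, and $I/\poly\preceq R(0)\preceq\poly\cdot I$. For $0<\epsilon\le1/2$, a draw from $\mu$ is at distance at least $c\epsilon$ from the complement of the support, except with probability $\sqrt{n\epsilon}$.
\end{lemma}
\begin{proof}
Let $Y=(1-\epsilon)X+\epsilon X'$, where $X'$ is either $0$ or an independent copy of $X\sim\mu$. In both cases convexity gives $\E\varphi(Y)\le\E\varphi(X)$. The differential entropy of $Y$ is at least that of $X$ plus $n\log(1-\epsilon)$. So the relative entropy of $Y$ with respect to $\mu$ is at most $2n\epsilon$. By Pinsker's inequality, their total variation distance is at most $\sqrt{n\epsilon}$.

Take $X'$ independent, $\E P=0$, and $\epsilon\le1/(16n)$. The median of $|P(Y)|$ is then at most $3\|P\|_2$, so (F3) gives $\|P(Y)\|_2\le C\|P\|_2$. As a function of $\epsilon$, $P(Y)$ is an $L^2$-valued polynomial of degree at most $k$. Its derivative at $0$ therefore has norm at most $Cn\|P\|_2$. By isotropy,
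\[
\E|\nabla P|^2\le\E\langle\nabla P(X),X'-X\rangle^2\le Cn^2\Var P .
\]
Iterating bounds every derivative of $P$ in $L^2$ by $\poly\cdot\sqrt{\Var P}$. Taylor expansion about $X$ gives the same bound for the nonconstant coefficients of $P$. Thus $R(0)\succeq I/\poly$. The upper bound follows from (F3).

Finally, (F3) gives $\E\langle u,X\rangle_+\ge c$ for unit vectors $u$. So the support $\Omega$, which is convex, contains the ball of radius $c$ about $0$. Every point of $(1-\epsilon)\Omega$ is therefore at distance at least $c\epsilon$ from the complement of $\Omega$. The case $X'=0$ shows that $\mu((1-\epsilon)\Omega)\ge1-\sqrt{n\epsilon}$.
\end{proof}

\begin{lemma}[Remaining Variance]\label{lem:remain}
For $\tau>0$,
\[
\frac{R(0)}{1+\pi\tau}\ \preceq\ R(\tau)\ \preceq\ \frac{Cn^2}{\tau}R(0).
\]
\end{lemma}
\begin{proof}
The upper bound follows from $\pi(\mu_\tau)\le1/\tau$ and Lemma~\ref{lem:crude}. The lower bound is a known consequence of the Poincar\'e inequality, and we include the argument. Let $v(\tau)=\Var(\E_\tau P)$. The gradient of $\E_\tau P$ with respect to $\theta_\tau$ is $\Cov_\tau(P,x)$, whose mean square is $v'(\tau)$ by \eqref{eq:sl}. The law of $\theta_\tau$ has Poincar\'e constant at most $\pi\tau^2+\tau$, so $v\le(\pi\tau^2+\tau)v'$. Hence $v(\tau)(1+\pi\tau)/\tau$ is nondecreasing, with limit at most $\pi\Var P$. It follows that
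\[
\E\Var_\tau P=\Var P-v(\tau)\ge\frac{\Var P}{1+\pi\tau}.\qedhere
\]
\end{proof}

The factor $n^2$ in Lemma~\ref{lem:crude} cannot be replaced by a logarithmic one, as $P=|x|^2$ on a Euclidean ball shows. The next lemma confines this behavior to few directions.

\begin{lemma}[Reverse Poincar\'e Inequality on a Large Subspace]\label{lem:subspace}
There is a subspace $H\subseteq\mathcal P$ of codimension $\lesssim n^{k-1}$ on which $\E|\nabla P|^2\lesssim\Var P$.
\end{lemma}
\begin{proof}
Let $\ell(z)=\log\E e^{\langle z,X\rangle}$, and let $\kappa_r=\nabla^r\ell(0)$ be the cumulant tensors. All tensor norms are Frobenius norms. For a symmetric tensor $u$ of order $r$, define the Appell polynomial~\cite{gs}
\[
P_u(x)=\big\langle u,\ \nabla_z^r\,e^{\langle z,x\rangle-\ell(z)}\big|_{z=0}\big\rangle .
\]
Its leading term is $\langle u,x^{\otimes r}\rangle$. For $r\ge1$ we have $\E P_u=0$ and $\partial_jP_u=rP_{u_j}$, where $u_j$ is the $j$th slice of $u$. Since $\pi\lesssim1$, induction on $r$ gives, for $r\le2k$,
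\begin{equation}\label{eq:appell}
\E|\nabla P_u|^2\lesssim\|u\|^2,\qquad \E P_u^2\lesssim\|u\|^2 .
\end{equation}

Differentiate the identity
\[
\E\big[e^{\langle z,X\rangle-\ell(z)}e^{\langle z',X\rangle-\ell(z')}\big]
=e^{\ell(z+z')-\ell(z)-\ell(z')}
\]
at zero. This expresses $\E[P_uP_{u'}]$ as a sum over those partitions of the indices of $u\otimes u'$ in which every block meets both factors. Each partition contributes the contraction of $u\otimes u'$ with one cumulant tensor per block.

In particular, $\E[P_u(X)X_j]=\langle u\otimes e_j,\kappa_{r+1}\rangle$ for $r\ge1$. By \eqref{eq:appell} and Cauchy--Schwarz, every slice of $\kappa_{r+1}$ has norm $\lesssim1$. Therefore $\|\kappa_r\|^2\lesssim n$ for $2\le r\le2k$.

Now let $u$ have order $k$ and take $u'=u$. The partitions with $k$ blocks are the $k!$ perfect matchings between the two factors, and $\kappa_2=I$. Every other partition has at most $k-1$ blocks. So
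\[
\Var P_u=k!\,\|u\|^2+\langle u,\mathcal Eu\rangle
\]
for a symmetric operator $\mathcal E$ with $\|\mathcal E\|_{\rm F}^2\lesssim n^{k-1}$. At most $4\|\mathcal E\|_{\rm F}^2$ of its eigenvalues are below $-1/2$. Let $H$ consist of the $P_u$ with $u$ in the span of the other eigenvectors. On $H$ we have $\Var P_u\ge\|u\|^2/2$, and \eqref{eq:appell} gives the claimed inequality. The polynomials of lower degree add at most $Cn^{k-1}$ to the codimension.
\end{proof}

\begin{lemma}[Moments of the Conditional Variance]\label{lem:tail}
For all $\tau\ge0$ and $q>1$, we have $\|\Var_\tau P\|_q\le Cq^{2k}\,\E\Var_\tau P$.
\end{lemma}
\begin{proof}
The case $\tau=0$ is trivial. For $\tau>0$, the pair $(\theta_\tau,X)$ has a log-concave density $f(\theta,x)$. Let $p(\theta)$ be its first marginal, and let $v(\theta)$ be the variance of $P$ under $\mu_{\tau,\theta}$. Both are continuous. We must show that
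\[
\textstyle(\int pv^q)(\int p)^{q-1}\le(Cq^{2k})^q(\int pv)^q .
\]
By (F4), applied to growing balls, it suffices to prove this on a segment $\theta(s)$ with a weight $e^{\lambda s}$.

Let $w$ be the probability density proportional to $e^{\lambda s}p(\theta(s))$. It is log-concave. Reparametrize $s$ affinely so that $w$ has mean $0$ and variance $1$. Then $w\le1$~\cite{lv}, and the variance bound gives $\int w^2\ge c$ and $\int w^{1/2}\le C$.

Consider the log-concave law on triples $(s,x,x')$ with density proportional to
\[
e^{2\lambda s}f(\theta(s),x)\,f(\theta(s),x').
\]
Its $s$-marginal is proportional to $w^2$. The polynomial $\psi=(P(x)-P(x'))^2/2$ has conditional mean $v(\theta(s))$ given $s$, so $\E\psi\le C\int wv$. Jensen's inequality and (F3) give
\[
\textstyle\int w^2v^{3q}\le\E\psi^{3q}\le\big(Cq^{2k}\int wv\big)^{3q}.
\]
H\"older's inequality, $\int wv^q\le(\int w^2v^{3q})^{1/3}(\int w^{1/2})^{2/3}$, completes the proof.
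\end{proof}

\begin{lemma}[Influence of One Row]\label{lem:influence}
There is $\Lambda\lesssim n^{k-1}$ such that, for each fixed $\tau\ge0$, it is overwhelmingly likely that
\[
J_\tau J_\tau^\top\preceq\frac{\Lambda}{1+\tau}\,R(\tau).
\]
\end{lemma}
\begin{proof}
It is overwhelmingly likely that $\pi(\mu_\tau)\lesssim1/(1+\tau)$. For $\tau\le1/(C\log^2n)$ this follows from (F2) and the first part of (F1), and otherwise from the second part. Assume this event and \eqref{eq:Ktail}.

For all $P\in H$ simultaneously, \eqref{eq:kernel} and Lemmas~\ref{lem:subspace} and~\ref{lem:remain} give
\begin{align*}
\Var_\tau P&\le\pi(\mu_\tau)\,(\E_\tau K)\,\E|\nabla P|^2\\
&\lesssim\frac{n^{k-1}}{1+\tau}\Var P\ \lesssim\ n^{k-1}\,\E\Var_\tau P .
\end{align*}

Let $H'$ be the orthogonal complement of $H$ for the inner product $R(\tau)$, and let $(P_j)$ be an orthonormal basis of $H'$. For all $P\in H'$,
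\[
\Var_\tau P\le\Big(\sum_j\Var_\tau P_j\Big)\,\E\Var_\tau P .
\]
The sum has mean $\dim H'\lesssim n^{k-1}$. By Lemma~\ref{lem:tail} with $q=\log^2n$ and the triangle inequality in $L^q$, it is overwhelmingly likely to be $\lesssim n^{k-1}$.

Splitting an arbitrary $P$ along $H\oplus H'$ now gives $\Var_\tau P\lesssim n^{k-1}\E\Var_\tau P$ on all of $\mathcal P$. Finally,
\[
|\Cov_\tau(P,x)|^2\le\|\Cov_\tau x\|_{\rm op}\Var_\tau P\le\pi(\mu_\tau)\Var_\tau P .\qedhere
\]
\end{proof}

We take $\Lambda$ large enough that it also serves as the bound in \eqref{eq:Ktail}. For a path with row $X$, define its discretization error
\[
e=\Phi(X)-\E\Phi-\sqrt h\sum_\tau\hat J_\tau g_\tau ,
\]
where the sum is over $\tau=0,h,\dots,T-h$.

\begin{lemma}[Discretization]\label{lem:discrete}
The laws of a forward path and a reference path, recorded on the grid with their estimates and their row, have total variation distance at most $\poly\cdot\sqrt{Th}$. For a reference path and each grid time $\tau$,
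\begin{gather*}
\E|e|\le\poly\cdot\big(T^{-1/2}+T\sqrt h\big),\qquad
\E\|\hat J_\tau-J_\tau\|^2\le\poly\cdot h^3,\\
\big\|R(\tau+h)-R(\tau)+hQ(\tau)\big\|\le\poly\cdot h^{3/2}.
\end{gather*}
\end{lemma}
\begin{proof}
For a monomial $f$ of degree at most $k+1$, Jensen's inequality and (F3) bound the fourth moments of $\E_\tau f$ and $\Cov_\tau(f,x)$ by $\poly$, uniformly in $\tau$. By \eqref{eq:sl} and the Burkholder--Davis--Gundy inequality, $\E_\tau f$ changes by at most $\poly\cdot\sqrt h$ in $L^4$ during one step. Hence $a_\tau$ and $J_\tau$ change by at most $\poly\cdot\sqrt h$ in $L^2$. Together with $R'=-Q$, this proves the last bound. The estimates use $h^{-3}$ draws, so their mean square errors are at most $\poly\cdot h^3$.

Extend $\hat a$ and $\hat J$ to be constant between grid times. Given $\theta_\tau$, the estimates at time $\tau$ use only fresh randomness, so $W$ remains a Brownian motion when they are revealed. By Girsanov's entropy bound on each step, the relative entropy of the reference law with respect to the forward law is at most
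\[
\frac12\int_0^T\E|a_\tau-\hat a_\tau|^2\,d\tau\le\poly\cdot Th .
\]
The row contributes nothing, because its conditional law is $\mu_{T,\theta_T}$ in both cases. Pinsker's inequality gives the first claim.

For a reference path, \eqref{eq:step} and \eqref{eq:sl} give
\begin{align*}
e={}&\big(\Phi(X)-\E_T\Phi\big)+\int_0^T(J_\tau-\hat J_\tau)\,dW_\tau\\
&-\int_0^T\hat J_\tau(a_\tau-\hat a_\tau)\,d\tau .
\end{align*}
The first term has mean square $\operatorname{tr}R(T)\le\poly/T$ by Lemmas~\ref{lem:crude} and~\ref{lem:remain}. The other two have mean norms at most $\poly\cdot\sqrt{Th}$ and $\poly\cdot T\sqrt h$.
\end{proof}

\subsection{Main Proof}
Put $N_*=\lceil\Lambda\log^4n\rceil$. We choose the parameters in the following order. Step 4 fixes a tolerance $\eta=1/\poly$. Next, $M_{\max}$ and $T$ are taken to be sufficiently large powers of $n$. Last, $1/h$ is taken to be a sufficiently large power of $n$.

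The pilot estimates are available at polynomial cost. Indeed, if $X'\sim\mu_\tau$ is drawn along a reference path of $X$, then
\[
R(\tau)=\tfrac12\,\E\big[(\Phi(X)-\Phi(X'))(\Phi(X)-\Phi(X'))^\top\big].
\]
By Chebyshev's inequality, averaging polynomially many copies gives accuracy $h^2$ at all grid times, except with probability $n^{-3}$. We condition on accurate estimates.

If source paths are used, there are at most $M_{\max}$ of them. By Lemma~\ref{lem:discrete}, replacing them and their rows by forward paths changes all probabilities by at most $n^{-3}$. We make this replacement.

\subsubsection{Step 1: Each Batch Keeps Its Law}
Fix $b$. Let $\mathcal G_\tau$ be generated by the paths of batch $b$ up to time $\tau$, including its estimates at time $\tau$. It includes neither the reserves nor the other paths. We claim that, given $\mathcal G_\tau$,
\[
V^b_\tau\sim\mathcal N(0,\Gamma^b_\tau)\qquad\text{and}\qquad
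\mathbf g^b\sim\mathcal N(0,I).
\]
The first statement holds at time $0$. Assume it at time $\tau$. The matrices $\mathbf J^b$ and $B^b_\tau$ are determined by $\mathcal G_\tau$.

Suppose that $B^b_\tau\succeq0$. Condition on all paths, estimates and reserves up to time $\tau$. The source noise of the current step is still fresh, so $U_\tau\sim\mathcal N(0,A^0_\tau)$. Hence $Z^b\sim\mathcal N(0,B^b_\tau)$, whether or not the step is balanced. This law depends only on $\mathcal G_\tau$. So, given $\mathcal G_\tau$, the vectors $V^b_\tau$ and $Z^b$ are independent, and their sum is a centered Gaussian with covariance
\[
\Gamma^b_\tau+B^b_\tau=\mathbf J^b(\mathbf J^b)^\top+\Gamma^b_{\tau+h}.
\]
This is also the law of the left side of \eqref{eq:balance} under $\mathcal N(0,I)\otimes\mathcal N(0,\Gamma^b_{\tau+h})$. Conditioning on a value drawn from the correct marginal recovers the joint law. Thus $(\mathbf g^b,V^b_{\tau+h})$ has this product law given $\mathcal G_\tau$. If $B^b_\tau\not\succeq0$, it has this law by definition.

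The $\sigma$-field $\mathcal G_{\tau+h}$ adds only $\mathbf g^b$ and estimates drawn with fresh randomness, so the induction continues. Each batch therefore has exactly the law of $N_b$ independent forward paths. By Lemma~\ref{lem:discrete}, it is within total variation distance $n^{-3}$ of $N_b$ independent reference paths. This proves (i). From now on, we bound the probability of any event concerning a single batch, or the source alone, by using reference paths.

\subsubsection{Step 2: Every Step Is Balanced}
Fix a grid time $\tau$ and put
\[
G=(1-\gamma(\tau))\,Q(\tau)+\gamma'(\tau)\,R(\tau).
\]
Here $\gamma\le1/2$ and $\gamma'(\tau)=1/(4(1+\tau)\log(1+T))$. Thus $Q(\tau)\preceq2G$, and Lemmas~\ref{lem:crude} and~\ref{lem:remain} give $G\succeq I/(\poly\cdot T^3)$. By Lemma~\ref{lem:influence}, it is overwhelmingly likely that
\[
J_\tau J_\tau^\top\preceq4\Lambda\log(1+T)\,G .
\]
Since $N\ge\Lambda\log^4n$, we may apply (F5) to each batch and to the source. It is overwhelmingly likely that, in each of them and at every grid time, the average of $J_\tau J_\tau^\top$ lies between $Q(\tau)-G/99$ and $Q(\tau)+G/99$.

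By Lemma~\ref{lem:discrete} and Chebyshev's inequality, all estimates satisfy $\|\hat J_\tau-J_\tau\|\le\sqrt h$, except with probability $\poly\cdot(N+M_{\max})Th\le n^{-3}$. The same lemma and the accuracy of $\hat R$ then give
\[
\frac{B^b_\tau}{hN_b}
=\frac1{N_b}\sum_{i}J_{i,\tau}J_{i,\tau}^\top-\gamma Q+\gamma'R+O(\poly\cdot\sqrt h),
\]
where $i$ runs over batch $b$. For small $h$, the last term is negligible compared with $G$. With $\bar B=hNG/3$, we obtain
\[
0.95\,\bar B\preceq B^b_\tau\preceq1.05\,\bar B,\qquad
0\preceq A^0_\tau\preceq\frac{3N^2h}{M}\,G\preceq0.09\,\bar B .
\]
So the three matrices $B^1_\tau-A^0_\tau$, $B^2_\tau$, $B^3_\tau$ lie between $0.86\bar B$ and $1.05\bar B$. They satisfy the hypothesis of Lemma~\ref{lem:three}. All steps are therefore balanced, except with probability $O(n^{-3})$.

\subsubsection{Step 3: The Moment Errors Cancel}
At a balanced step, $Z^1+Z^2+Z^3=U_\tau$. Sum \eqref{eq:balance} over batches and times, and recall that the initial reserves sum to zero. This gives
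\[
\sqrt h\sum_{i=1}^N\sum_\tau\hat J_{i,\tau}\,g_{i,\tau}=\sum_\tau U_\tau-\sum_bV^b_T .
\]
When source paths are used, the residual $r=\sum_i\Phi(X_i)-Nm$ is therefore
\[
r=\sum_{\text{synthetic }i}e_i-\frac NM\sum_{\text{source }j}e_j-\sum_bV^b_T .
\]
Otherwise, the source term is replaced by $N(\E\Phi-m)$. This vector is zero for the population target. For $M>M_{\max}$, its mean norm is at most $\poly/\sqrt{M_{\max}}$.

By Step 1 and Lemma~\ref{lem:remain}, $\E|V^b_T|^2=\operatorname{tr}\Gamma^b_T\le\poly/T$. Lemma~\ref{lem:discrete} and Markov's inequality now show that, except with probability $O(n^{-3})$,
\[
|r|\le\poly\cdot\big(T^{-1/2}+T\sqrt h+M_{\max}^{-1/2}\big)\le\eta .
\]

\subsubsection{Step 4: Polishing to Exact Equality}
Let $F(x_1,\dots,x_N)=\sum_i\Phi(x_i)-Nm$, and let $\Delta$ be its Jacobian at $\mathbf X=(X_1,\dots,X_N)$. The quadratic form $\Delta\Delta^\top$ is $P\mapsto\sum_i|\nabla P(X_i)|^2$. Apply (F5) to the first batch, with $G$ the form $\E|\nabla P|^2$, using \eqref{eq:kernel} and \eqref{eq:Ktail}. Since $G\succeq R(0)/\pi$, we get $\Delta\Delta^\top\succeq I/\poly$.

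Moreover, (F3) gives $|X_i|\le n$ for every row. Lemma~\ref{lem:crude} with $\epsilon=n^{-2k-8}$ places every row at distance at least $c\epsilon$ from the complement of the support. All these statements hold except with probability $O(n^{-3})$.

On this event, the right inverse $\Delta^+=\Delta^\top(\Delta\Delta^\top)^{-1}$ has norm at most $\poly$. The second derivative of $F$ is at most $\poly$ within distance $1$ of $\mathbf X$. The map
\[
y\longmapsto y-F(\mathbf X+\Delta^+y)
\]
sends $0$ to $-r$ and has zero derivative there. For a sufficiently small $\eta=1/\poly$, it is thus a $\frac12$-contraction of the ball $|y|\le2\eta$ into itself. Its iteration from $0$ is stage 5, and its fixed point satisfies $F(\mathbf X+\Delta^+y)=0$. Each row moves by at most $\poly\cdot\eta$, which we make smaller than both $1/n$ and $c\epsilon$. The total failure probability is $O(n^{-3})\le n^{-2}$. This proves Theorem~\ref{thm:alg}.

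\subsubsection{Step 5: All Sizes and All Dimensions}
Matching is invariant under invertible affine maps, so we may assume that $\mu$ is isotropic. Let $n$ be large, so that $2N_*\le n^k$, and let $N\ge200N_*$. For the sample target, also let $M\ge200N_*$.

Write $N=jN_*+N'$ with $j\ge0$ and $N_*\le N'<2N_*$. By Theorem~\ref{thm:alg}, except with probability $2n^{-2}$, there are tables of sizes $N_*$ and $N'$ that match the same target. Concatenate $j$ copies of the first with one copy of the second. For the population target, positive probability already proves existence.

For bounded $n$, append independent Gaussian features to $\mu$ and to $D$ until the dimension is a sufficiently large constant. Apply the result, and then delete these features. Enlarging $c(k)$ completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
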